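# Equivalent kriging in any dimension: sharp error bounds under envelope conditions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Discrepancy; Equivalent kernel; Kriging

**Abstract**

Equivalent kriging replaces the kriging weights by a kernel that does not depend on the individual observation locations. Kleiber and Nychka (2015) bounded the resulting error in the plane by a multiple of the discrepancy of the locations, assuming that this discrepancy is small and that the kernel and its first two derivatives decay exponentially. They conjectured the same in higher dimensions. We work on the unit cube in any dimension $d$. If the kernel has smoothness $m>0$ under an exponential or integrable polynomial envelope, a small local discrepancy $\Delta$ gives a relative error of order at most $\Delta^{\min(1,m/d)}$, under the same envelope. The exponent is sharp for $m\le d$. The conjectured linear bound fails for every $d\ge3$, even for one fixed covariance and Halton points, although it holds when the envelope also covers mixed derivatives up to order $d$. For $d\le2$, exponential envelopes and locations of bounded local density, we remove the smallness assumption: an exponential error bound holds if and only if the rescaled kriging variance is bounded. This criterion also fails for $d\ge3$. We give rates for gridded and random locations as well.

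## 1. Introduction

Kriging a large spatial dataset calls for the solution of a large, dense linear system. When the observations carry a nugget effect, the predictor behaves like a kernel smoother, and one may try to use that smoother directly. This is the equivalent kriging method of Kleiber and Nychka (2015). Its justification is a bound on the difference between the exact weights and the kernel. A useful bound should be small, and should also decay with distance, so that errors from many remote observations do not accumulate.

Such comparisons began with univariate splines (Cox, 1983; Silverman, 1984). Nychka (1995) obtained exponentially decaying bounds from an envelope condition on the kernel, and Eggermont and LaRiccia (2006) treated random univariate designs. Furrer and Nychka (2007) carried the framework over to kriging. The closest result to ours is Proposition 3 of Kleiber and Nychka (2015), an envelope bound for $d=2$ which they conjectured to hold for $d>2$. Later work on uniform error has concentrated on random designs. It includes approximations of the posterior mean and covariance (Yang et al., 2017), operator concentration bounds (Fischer and Steinwart, 2020), localized bounds for a wavelet kernel (Hou and Li, 2026) and perturbation bounds for least squares estimators (Peng, 2026). As far as we know, the conjecture has remained open.

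We settle the conjecture and find the bound that takes its place. Under the original two-derivative assumption the approximation remains valid on the cube in every dimension, but for $d\ge3$ the worst-case error is of the order of the discrepancy to the power $2/d$ (Propositions 2 and 7). We also strengthen the planar result. The discrepancy need only be measured on boxes of the size of the bandwidth, and it need only be bounded, provided that the rescaled kriging variance is bounded too (Proposition 3). All proofs are in the Appendix.

### 1.1. Kriging

Let $Z$ be a mean zero process on $\mathcal D=[0,1]^d$ with continuous covariance $k$ and reproducing kernel Hilbert space $(\mathcal C,\langle\cdot,\cdot\rangle)$. We observe $Y(s_i)$, the sum of $Z(s_i)$ and white noise of variance $\tau^2$, at locations $s_1,\dots,s_n$. Let $F_n$ be the empirical distribution of this design. Let $F$ be a distribution on $\mathcal D$ with density $f\le\bar f$, and put
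$$\mu=F-F_n,\qquad D_n=\sup_s|F(s)-F_n(s)|.$$

For $\lambda>0$, let $w_n$ and $G_\lambda$ be the reproducing kernels of
$$\langle h_1,h_2\rangle_w=\int h_1h_2\,dF_n+\lambda\langle h_1,h_2\rangle,\qquad
\langle h_1,h_2\rangle_\lambda=\int h_1h_2\,dF+\lambda\langle h_1,h_2\rangle. \tag{1}$$
Both are symmetric and continuous. When $\lambda=\tau^2/n$, the kriging predictor is $n^{-1}\sum_i w_n(s,s_i)Y(s_i)$ and the kriging variance is $\lambda w_n(s,s)$. Equivalent kriging uses the *equivalent kernel* $G_\lambda$ in place of $w_n$.

Write $(H_1\circ H_2)(s,t)=\int H_1(s,u)H_2(u,t)\,d\mu(u)$. Evaluating both inner products in (1) at $G_\lambda(\cdot,s)$ and $w_n(\cdot,t)$, and using symmetry, gives
$$w_n-G_\lambda=G_\lambda\circ w_n=w_n\circ G_\lambda. \tag{2}$$
The remainder operator is $(\mathscr R_nh)(s)=\int G_\lambda(s,u)h(u)\,d\mu(u)$.

Fix a bandwidth $\rho\in(0,1]$, typically a power of $\lambda$, and put $r(s,t)=\|s-t\|_1/\rho$. The assumption EEC1 of Kleiber and Nychka (2015) is that, for some $\alpha,\varepsilon,K_\lambda>0$,
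$$|\partial_s^aG_\lambda(s,t)|\le (K_\lambda/\rho)\,\rho^{-|a|}e^{-(\alpha+\varepsilon)r(s,t)},\qquad |a|\le2.$$
Their conclusion, for $d=2$, $2(1/\varepsilon+1/\alpha)>1$ and $\delta_n<1$, is
$$|w_n(s,t)-G_\lambda(s,t)|\le\frac{\delta_n}{1-\delta_n}\frac{K_\lambda}{\rho}e^{-\alpha r(s,t)},\qquad
\delta_n=4D_n\frac{K_\lambda}{\rho}\Big(\frac1\varepsilon+\frac1\alpha\Big)^2. \tag{3}$$
A smoothing kernel of width $\rho$ has height of order $\rho^{-d}$. We make all comparisons with (3) in this scaling, where $K_\lambda/\rho\asymp\rho^{-d}$ and $\delta_n\asymp D_n/\rho^d$.

## 2. Bounding the approximation error

Fix $\alpha\ge0$ and $p>d$, and define an envelope and a norm on kernels by
$$\Omega(s,t)=\frac{e^{-\alpha r(s,t)}}{(1+r(s,t))^{p}},\qquad
\|H\|_\rho=\sup_{s,t\in\mathcal D}\frac{\rho^d|H(s,t)|}{\Omega(s,t)}.$$
The design enters through its *local mass* and *local discrepancy*,
$$M_n=\rho^{-d}\sup_B\,(F+F_n)(B),\qquad \Delta_n=\rho^{-d}\sup_B|\mu(B)|.$$
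Here $B$ ranges over boxes in $\mathcal D$, meaning products of intervals, with sides at most $\rho$. These quantities satisfy
$$\Delta_n\le M_n\le2\bar f+\Delta_n,\qquad \Delta_n\le2^dD_n/\rho^d. \tag{4}$$

Our starting point is that the whole error is governed by the first remainder,
$$T_n=G_\lambda\circ G_\lambda,\qquad \eta_n=\|T_n\|_\rho.$$
This step needs no derivatives.

**Proposition 1.** *There is $C_0=C_0(d,p)$ such that, with $A=1+C_0M_n\|G_\lambda\|_\rho$ and whenever $C_0M_n\eta_n<1$,*
$$\frac{\eta_n}{A}\le\|w_n-G_\lambda\|_\rho\le\frac{A\eta_n}{1-C_0M_n\eta_n}.$$

The proof uses $\mathscr R_n^2$ as a contraction in place of $\mathscr R_n$. This device comes from the theory of quadrature methods for integral equations (Brakhage, 1960; Anselone, 1971).

To bound $\eta_n$ we measure the smoothness of $G_\lambda$ at scale $\rho$, using one of the following spaces $X$ of continuous functions on $\mathcal D$.

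- $C^0$ has the supremum norm.
- For $m>0$, $C^m$ consists of functions with continuous derivatives up to order $j=\lceil m\rceil-1$, those of order $j$ being Hölder continuous with exponent $m-j$.
- $C^{\rm mix}$ consists of functions with continuous derivatives $\partial_I=\prod_{i\in I}\partial_i$ for all $I\subseteq\{1,\dots,d\}$.
- $W^{d,1}$ consists of functions with integrable weak derivatives up to order $d$.

**EC($X$) assumption.** For every cube $u+\rho\mathcal D\subseteq\mathcal D$ and every $t\in\mathcal D$,
$$\|G_\lambda(u+\rho\,\cdot\,,t)\|_X\le K\rho^{-d}\Omega(u,t).$$

Below, $c$ and $C$ are positive constants depending only on $d,X,\alpha,p,K,\bar f$, and on $M$ when a bound $M_n\le M$ is assumed. They do not depend on $n,\lambda,\rho$ or the design.

Each version of EC implies $\|G_\lambda\|_\rho\le C$. EEC1 implies EC($C^2$) with the same $\alpha$, any $p$, and $K$ a constant multiple of $K_\lambda\rho^{d-1}$. We can now state the main result.

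**Proposition 2.** *Let $d\ge1$ and assume EC($X$). Put $\theta=\min(1,m/d)$ if $X=C^m$ with $m>0$, and $\theta=1$ if $X=C^{\rm mix}$ or $X=W^{d,1}$.*

*(a) If $M_n\le M$, then $\eta_n\le C\Delta_n^\theta$.*

*(b) If $\Delta_n\le c$, then for all $s,t\in\mathcal D$,*
$$|w_n(s,t)-G_\lambda(s,t)|\le C\Delta_n^{\theta}\,\rho^{-d}\,\Omega(s,t).$$

By (4), the case $d=m=2$ gives (3) up to constants. Under EEC1 and $d\ge3$, it gives (3) with $\delta_n$ replaced by $C\delta_n^{2/d}$. Section 4 shows that this cannot be improved. The linear rate is restored by EC($C^{\rm mix}$), which is the assumption suited to the repeated integration by parts that Kleiber and Nychka proposed. For scalar quadrature with $m\le1$, the exponent $m/d$ is familiar from Proinov (1988).

In the plane, a bound of the same form survives when $\Delta_n$ is not small.

**Proposition 3.** *Let $d\le2$, and assume EC($C^0$) with $\alpha>0$, and $M_n\le M$. If $\sup_sw_n(s,s)\le V\rho^{-d}$ with $V\ge1$, then*
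$$|w_n(s,t)-G_\lambda(s,t)|\le\Lambda\,\eta_n\,\rho^{-d}e^{-r(s,t)/\Lambda}\qquad(s,t\in\mathcal D) \tag{5}$$
*with $\Lambda=e^{CV}$. Conversely, (5) with any $\Lambda\ge1$ implies $\sup_sw_n(s,s)\le C\Lambda\rho^{-d}$.*

Under EEC1, Proposition 2(a) allows $\eta_n$ in (5) to be replaced by $C\Delta_n$. Thus, among planar designs of bounded local mass, the sufficient condition $\delta_n<1$ gives way to a necessary and sufficient one: the kriging variance must be $O(\lambda\rho^{-d})$. The price is a smaller rate of exponential decay.

## 3. Covariances and designs

### 3.1. Matérn covariances

Let $e_j$, $j\in\mathbb N_0^d$, be the orthonormal basis of $L^2(\mathcal D)$ with $e_j(s)$ proportional to $\prod_i\cos(\pi j_is_i)$. The Matérn covariance with smoothness $\nu>0$ and reflecting boundary (Lindgren et al., 2011) is, at unit range and up to a constant factor,
$$k_0(s,t)=\sum_j(1+\pi^2|j|^2)^{-q}e_j(s)e_j(t),\qquad q=\nu+d/2. \tag{6}$$

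**Lemma 4.** *Let $F$ be uniform, $k=k_0$ and $\lambda=\rho^{2q}$. Then EC($W^{d,1}$) holds, and so does EC($C^m$) for every $m<2\nu$, with $p=d+1$, $\alpha=0$ and $K$ independent of $\rho$. If $q$ is an integer, the same is true with some $\alpha>0$ independent of $\rho$.*

For these covariances, therefore, the error is at most linear in a small $\Delta_n$, for every $\nu$ and $d$. This includes the exponential case $\nu=1/2$, whose equivalent kernel is not differentiable.

### 3.2. Regularly spaced locations

For particular designs it is better to estimate $\eta_n$ directly.

**Proposition 5.** *Let $F$ be uniform and assume EC($C^m$) with $0<m\le2$. Divide $\mathcal D$ into $n=N^d$ equal cubes and observe at their centers. If $n\rho^d\ge C$, then*
$$\|w_n-G_\lambda\|_\rho\le C(n\rho^d)^{-m/d}.$$

For $d=m=2$ the relative error is $O(n^{-1}\rho^{-2})$, whereas (3) gives $O(n^{-1/2}\rho^{-2})$.

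### 3.3. Randomly placed locations

**Proposition 6.** *Assume EC($C^m$) for some $m>0$, and let the locations be independent draws from $F$.*

*(a) Let $x\ge0$ and $\ell=\log(2/\rho)+x$. If $n\rho^d\ge C\ell$, then with probability at least $1-e^{-x}$,*
$$\|w_n-G_\lambda\|_\rho\le C\sqrt{\ell/(n\rho^d)}.$$

*(b) Suppose also that $f$ and $\rho^dG_\lambda(s,s)$ are bounded below by a fixed $\kappa>0$. If $\rho\to0$ and $n\rho^d/\log(1/\rho)\to\infty$, then with probability tending to one,*
$$\|w_n-G_\lambda\|_\rho\ge c\sqrt{\log(1/\rho)/(n\rho^d)},$$
*where $c$ may depend on $\kappa$.*

Since $D_n$ is of order $n^{-1/2}$ here, (3) gives convergence only when $n\rho^4\to\infty$. In the plane, part (a) needs only $n\rho^2/\log(2/\rho)\to\infty$. For (6) with uniform $F$ and a fixed nugget, it gives a relative error $O_P(n^{-\nu/(2\nu+d)}\sqrt{\log n})$ for every $\nu>0$.

Without the factor $\Omega$, the upper rate follows from operator concentration as in Fischer and Steinwart (2020). Proposition 6 adds the full spatial envelope and the matching lower bound.

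## 4. Counterexamples

Throughout this section $F$ is uniform.

### 4.1. The discrepancy exponent

The lower bounds hold already on the diagonal. Put
$$\mathcal E=\rho^d\sup_s|w_n(s,s)-G_\lambda(s,s)|\le\|w_n-G_\lambda\|_\rho.$$

**Proposition 7.** *Given $d\ge1$ and $m>0$, there are $K,\alpha,c>0$ such that (a) and (b) hold for every $\rho\in(0,1]$, where EC($C^m$) refers to these $K,\alpha$ and to $p=d+1$.*

*(a) For every $\delta\in(0,1]$ there are a design with $D_n\le\delta\rho^d$ and a pair $(k,\lambda)$ satisfying EC($C^m$) for which $\mathcal E\ge c\,\delta^{m/d}$.*

*(b) For every design with $n\rho^d\ge1$ there is a pair $(k,\lambda)$ satisfying EC($C^m$) for which $\mathcal E\ge c\,(n\rho^d)^{-m/d}$.*

*(c) Let $d\ge3$, $\lambda=1/n$ and $\rho=\lambda^{1/(4d)}$. For every sequence of $n$-point designs there is a single covariance $k$ that satisfies EEC1 for all $n$, with $\alpha$, $\varepsilon$ and $K_\lambda\rho^{d-1}$ constant, and for which*
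$$\mathcal E\ge n^{-2/d}/\log n\quad\text{for infinitely many }n.$$

Part (a) shows that the exponent in Proposition 2 is sharp for $m\le d$. Part (b) shows that for $m\le2$ no design has a better worst-case rate than the grid.

Part (c) disproves the conjecture. The first $n$ points of the Halton (1960) sequence have $D_n=O(n^{-1}\log^dn)$. If (3) held in some dimension $d\ge3$, with $\delta_n$ any constant multiple of $D_nK_\lambda/\rho$, we would have $\mathcal E=O(n^{-3/4}\log^dn)$. This contradicts (c), because $2/d\le2/3<3/4$.

### 4.2. Designs with a gap

**Proposition 8.** *Let $d\ge2$. For each $\rho\in(0,1]$ there are a pair $(k,\lambda)$ and a design that satisfy EC($C^2$) with $\alpha>0$ and $M_n\le M$, with constants independent of $\rho$, and have the following two properties.*

*(a) The bound $\sup_sw_n(s,s)\le V\rho^{-d}$ holds with $V=C$ if $d\ge3$, and with $V=C\log(2/\rho)$ if $d=2$.*

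*(b) If (5) holds with $\Lambda\ge1$, then $\Lambda\ge c\rho^{-2/(d+1)}$.*

Hence Proposition 3 is false for $d\ge3$, and for $d=2$ the exponential dependence of $\Lambda$ on $V$ is unavoidable.

## 5. Discussion

Under the original envelope assumption, the plane is a borderline case in two respects. It is the last dimension in which the error is always at most linear in the discrepancy. It is also the last in which bounded local mass and a bounded rescaled kriging variance force the weights to decay exponentially.

Our results have some limitations. Unlike those in (3), our constants are not explicit, and they depend on the density bound $\bar f$ as well as on the envelope. We have verified the envelope for Matérn covariances with reflecting boundary and uniform $F$, and other boundary behavior needs its own verification. The covariance in Proposition 7(c) is constructed by a nonstationary modulation, and we have not determined the best exponent within the class of isotropic covariances.

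## Appendix

We abbreviate $G_\lambda,w_n,T_n,\mathscr R_n$ to $G,w,T,\mathscr R$. Partition $\mathcal D$ into $\lceil1/\rho\rceil^d$ equal cubes, called *cells*. Their side lies in $[\rho/2,\rho]$, and each lies in a cube $u+\rho\mathcal D\subseteq\mathcal D$. Moving an argument of $\Omega$ within such a cube changes $\Omega$ by at most a constant factor.

**Lemma 9.** *Let $\sigma$ be a positive measure on $\mathcal D$ giving each cell mass at most $M\rho^d$. Then*
$$\int\Omega(s,u)\Omega(u,t)\,d\sigma(u)\le C_0M\rho^d\,\Omega(s,t).$$
*In particular, $\|H_1\circ H_2\|_\rho\le C_0M_n\|H_1\|_\rho\|H_2\|_\rho$.*

**Proof.** One of $r(s,u)$ and $r(u,t)$ is at least $r(s,t)/2$, and their sum is at least $r(s,t)$. Hence
$$\Omega(s,u)\Omega(u,t)\le2^p\,\Omega(s,t)\big\{(1+r(s,u))^{-p}+(1+r(u,t))^{-p}\big\}.$$
Since $p>d$, summation over cells bounds the integral of each term in braces by $C(d,p)M\rho^d$. For the last claim take $\sigma=F+F_n$. □

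**Proof of Proposition 1.** Put $E=w-G$. Its norm is finite, because $E$ is bounded and $\Omega$ is bounded below on $\mathcal D^2$. By (2),
$$E=T+G\circ E,$$
so Lemma 9 gives $\eta_n\le A\|E\|_\rho$. The product $\circ$ is associative by Fubini's theorem. Substituting the identity into itself therefore gives
$$E=T+G\circ T+T\circ E.$$
Thus $\|E\|_\rho\le A\eta_n+C_0M_n\eta_n\|E\|_\rho$, which is the upper bound. □

The next lemma begins with a form of the Koksma–Hlawka inequality; see Aistleitner and Dick (2015).

**Lemma 10.** *Let $\sigma$ be a signed measure on $\mathcal D$ with total variation at most $M$. Suppose $|\sigma(B)|\le\Delta$ for all boxes $B$, where $0<\Delta\le M$. With $X$ and $\theta$ as in Proposition 2,*
$$\Big|\int h\,d\sigma\Big|\le CM^{1-\theta}\Delta^\theta\|h\|_X.$$

**Proof.** For smooth $h$, apply $h(x)=h(1)-\int_x^1h'$ in each coordinate:
$$h(x)=\sum_I(-1)^{|I|}\int_{[0,1]^I}\partial_Ih(v_I,\mathbf 1)\,\mathbb 1\{x_I\le v_I\}\,dv_I.$$
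Here the coordinates outside $I$ are set to one. Integrate against $\sigma$, and then use $|g(1)|\le\int_0^1(|g|+|g'|)$ in each coordinate outside $I$. This gives
$$\Big|\int h\,d\sigma\Big|\le C\Delta\sum_I\|\partial_Ih\|_{L^1(\mathcal D)}. \tag{7}$$
By dilation and mollification, (7) extends to continuous $h$ whose weak derivatives $\partial_Ih$ are integrable. This covers $C^{\rm mix}$, $W^{d,1}$ and $C^m$ with $m\ge d$.

Let $m<d$ and $\|h\|_{C^m}=1$. Extend $h$ to $\mathbb R^d$ with $C^m$ norm at most $C$ (Stein, 1970, Chapter VI). Take a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,d$. Let $h_\zeta$ be the convolution of $h$ with this kernel at scale $\zeta\le1$. Taylor's formula gives
$$\|h-h_\zeta\|_\infty\le C\zeta^m,\qquad \|\partial_Ih_\zeta\|_\infty\le C\zeta^{m-d}.$$
By (7), $|\int h\,d\sigma|\le C(M\zeta^m+\Delta\zeta^{m-d})$. Take $\zeta=(\Delta/M)^{1/d}$. □

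**Proof of Proposition 2.** Each space $X$ satisfies $\|h_1h_2\|_X\le C\|h_1\|_X\|h_2\|_X$. For $W^{d,1}$ this is Theorem 4.39 of Adams and Fournier (2003), and for the others it is Leibniz's rule. So on a cube $u+\rho\mathcal D\subseteq\mathcal D$, the function $h(x)=G(s,u+\rho x)G(u+\rho x,t)$ satisfies
$$\|h\|_X\le C\rho^{-2d}\Omega(s,u)\Omega(u,t). \tag{8}$$
Let $Q$ be a cell in this cube. Apply Lemma 10 to the image of $\rho^{-d}\mu|_Q$ under $v\mapsto(v-u)/\rho$, to obtain
$$\Big|\int_QG(s,v)G(v,t)\,d\mu(v)\Big|\le C\Delta_n^\theta\rho^{-d}\Omega(s,u)\Omega(u,t)
\le C\Delta_n^\theta\rho^{-2d}\int_Q\Omega(s,v)\Omega(v,t)\,dv.$$
Summing over cells and applying Lemma 9 to Lebesgue measure proves (a). If $\Delta_n\le1$, then $M_n\le2\bar f+1$ by (4), so (b) follows from (a) and Proposition 1. □

The next proof first turns the variance bound into a spectral gap. It uses the IMS localization formula (Cycon et al., 1987) and the logarithmic cutoff familiar from arguments of Mermin–Wagner type (Mermin and Wagner, 1966). The passage from a gap to exponential decay follows the idea of Demko et al. (1984) and Jaffard (1990).

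**Proof of Proposition 3.** Lemma 9 gives $\eta_n\le C$, so the converse follows by putting $s=t$ in (5).

For the direct statement, give $\mathcal C$ the inner product $\langle\cdot,\cdot\rangle_\lambda$, and let $J$ be its natural map into $L^2(F+F_n)$. Then $JJ^*$ is the integral operator with kernel $G$. It is compact, and Schur's test bounds its norm by
$$L=\sup_s\int|G(s,u)|\,d(F+F_n)(u)\le C.$$
Since $\langle\mathscr Rh_1,h_2\rangle_\lambda=\int h_1h_2\,d\mu$, the operator $\mathscr R$ is compact and self-adjoint, with norm at most $L$. Also
$$\|h\|_w^2=\langle(I-\mathscr R)h,h\rangle_\lambda.$$
Hence $\gamma=\min\{1/2,\,1-\max\operatorname{spec}\mathscr R\}$ is positive.

*Step 1: $\gamma\ge e^{-CV}$.* We may suppose $\gamma<1/2$. Then $\mathscr Rh=(1-\gamma)h$ for some nonzero $h\in\mathcal C$. Normalize it so that $h(s_0)=\max|h|=1$ at some point $s_0$. For $R\ge2$ put $r_u=r(u,s_0)$ and
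$$\chi(u)=\Big(1-\frac{\log(1+r_u)}{\log R}\Big)_+,\qquad g=\int G(\cdot,u)\chi(u)h(u)\,d\mu(u)\in\mathcal C.$$
Since $0\le1-\chi(u)\le\log(1+r_u)/\log R$, the envelope of $G$ gives
$$g(s_0)=1-\gamma-\int G(s_0,u)(1-\chi(u))h(u)\,d\mu(u)\ge\frac12-\frac C{\log R}. \tag{9}$$

Let $H=G-T$. This kernel is symmetric, has $\|H\|_\rho\le C$, and satisfies
$$\int H(u,v)h(v)\,d\mu(v)=(\mathscr Rh-\mathscr R^2h)(u)=\gamma(1-\gamma)h(u).$$
We have $\|g\|_w^2=\|g\|_\lambda^2-\int g^2d\mu$. Using $2\chi(u)\chi(v)=\chi(u)^2+\chi(v)^2-(\chi(u)-\chi(v))^2$, we obtain
$$\begin{aligned}
\|g\|_w^2&=\iint H(u,v)\chi(u)\chi(v)h(u)h(v)\,d\mu(u)\,d\mu(v)\\
&=\gamma(1-\gamma)\int\chi^2h^2\,d\mu-\frac12\iint H(u,v)(\chi(u)-\chi(v))^2h(u)h(v)\,d\mu(u)\,d\mu(v).
\end{aligned}$$
The first term is at most $C\gamma R^2\rho^d$, since $\chi$ is supported on at most $CR^d$ cells.

In the second term it suffices, by symmetry, to consider $r_u\le r_v$. Then $\chi(u)-\chi(v)$ vanishes unless $r_u<R$, and
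$$|\chi(u)-\chi(v)|\le\frac{r(u,v)}{(1+r_u)\log R}.$$
Because $\alpha>0$, we have $\int|H(u,v)|\,r(u,v)^2\,d|\mu|(v)\le C$. The second term is therefore at most
$$\frac C{\log^2R}\int_{r_u<R}\frac{d|\mu|(u)}{(1+r_u)^2}\le\frac{C\rho^d}{\log R}$$
in absolute value. The last inequality follows by summation over cells and relies on $d\le2$.

The reproducing property of $w$ now gives
$$g(s_0)^2\le w(s_0,s_0)\|g\|_w^2\le CV\Big(\gamma R^2+\frac1{\log R}\Big).$$
Choose $\log R=C'V$, with $C'$ so large that (9) is at least $1/4$ and $CV/\log R\le1/32$. Then $CV\gamma R^2\ge1/32$, which proves Step 1.

*Step 2: decay of $w$.* Put $\mathscr P=(LI+\mathscr R)/(1+L)$ and $\gamma_1=\gamma/(1+L)$. The spectrum of $\mathscr P$ lies in $[0,1-\gamma_1]$. By (2),
$$w(\cdot,t)=(I-\mathscr R)^{-1}G(\cdot,t)=\frac1{1+L}\sum_{j\ge0}G_j(\cdot,t),\qquad G_j(\cdot,t)=\mathscr P^jG(\cdot,t).$$
The Cauchy–Schwarz inequality and Lemma 9 give, respectively,
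$$|G_j(s,t)|\le C\rho^{-d}e^{-\gamma_1j},\qquad |G_j(s,t)|\le C\rho^{-d}e^{C_1j}e^{-\alpha r(s,t)},$$
for a constant $C_1\ge1$. Take their geometric mean with weight $\beta=\gamma_1/(4C_1)\le1/4$ on the second bound. The result is $|G_j(s,t)|\le C\rho^{-d}e^{-\gamma_1j/2}e^{-\alpha\beta r(s,t)}$, and so
$$|w(s,t)|\le C\gamma^{-1}\rho^{-d}e^{-\alpha\beta r(s,t)}.$$

*Step 3: the error.* By (2), $w-G=T+w\circ T$. Moreover,
$$e^{-\alpha\beta r(s,u)}\Omega(u,t)\le e^{-\alpha\beta r(s,t)}(1+r(u,t))^{-p}.$$
Integration against $|\mu|$ gives $|w(s,t)-G(s,t)|\le C\gamma^{-1}\eta_n\rho^{-d}e^{-\alpha\beta r(s,t)}$. Since $\beta\ge c\gamma$, Step 1 yields (5). □

**Proof of Lemma 4.** Put $P(\xi)=(\rho^2+|\xi|^2)^q$ and $S=1/(1+P)$. Then $G(s,t)=\sum_jS(\pi\rho j)e_j(s)e_j(t)$. Let $g(x)=(2\pi)^{-d}\int S(\xi)e^{i\xi\cdot x}d\xi$. Uniformly in $\rho$,
$$|\partial^bS(\xi)|\le C_b|\xi|^{-2q-|b|}\quad(|\xi|\ge\tfrac12),\qquad
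|\partial^bS(\xi)|\le C_b(1+|\xi|^{2q-|b|})\quad(|\xi|\le2).$$
The second bound is integrable for $|b|\le d+1$, since $2q>1$.

Split $S$ by a smooth partition of unity into a piece on $|\xi|\le2$ and pieces on $|\xi|\asymp2^l$, $l\ge1$. Integrating by parts up to $d+1$ times gives $g=\sum_{l\ge0}g_l$, where
$$|\partial^ag_l(x)|\le C_a2^{l(|a|-2\nu)}(1+2^l\|x\|_1)^{-d-1}.$$
On the cube $x+\mathcal D$, it follows that
$$\|g_l\|_{C^m}\le C2^{l(m-2\nu)}(1+\|x\|_1)^{-d-1},\qquad
\|g_l\|_{W^{d,1}}\le C2^{-2\nu l}(1+\|x\|_1)^{-d-1}.$$
Summing over $l$ gives, for the stated spaces $X$ and with $\alpha=0$,
$$\|g(x+\cdot)\|_X\le C(1+\|x\|_1)^{-d-1}e^{-\alpha\|x\|_1}. \tag{10}$$

If $q$ is an integer, $P$ is a polynomial of degree $2q$ with bounded coefficients, and $1+P(\xi)\ge c(1+|\xi|)^{2q}$. Hence $|1+P(\xi+iy)|\ge c(1+|\xi|)^{2q}$ for $\|y\|_\infty\le\alpha$, if $\alpha>0$ is small. The function $S(\xi+iy)$ then obeys the same derivative bounds as $S$. By a shift of contour, it is the Fourier transform of $e^{y\cdot x}g(x)$. Repeating the argument with $y_i=\alpha\operatorname{sign}x_i$ proves (10) with this $\alpha$.

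Finally, Poisson summation gives
$$G(s,t)=\rho^{-d}\sum_{\sigma\in\{\pm1\}^d}\sum_{z\in\mathbb Z^d}g\big((s-\sigma t-2z)/\rho\big),$$
where $\sigma t$ is the coordinatewise product. Every image $\sigma t+2z$ is at least as far from $u\in\mathcal D$ as $t$ is. By (10), each of the boundedly many terms with $\|z\|_\infty\le2$ contributes at most $C\rho^{-d}\Omega(u,t)$ to $\|G(u+\rho\,\cdot,t)\|_X$. The others contribute at most $C\rho^{-d}\rho^{d+1}e^{-\alpha r(u,t)}$ in total. This is at most $C\rho^{-d}\Omega(u,t)$, because $1+r(u,t)\le(d+1)/\rho$. □

**Proof of Proposition 5.** We have $N\rho\ge1$, and hence $M_n\le1+2^d$. On the grid cube centered at $s_i$, expand $G(s,\cdot)G(\cdot,t)$ about $s_i$. The constant term integrates to zero against $\mu$, as does the linear term when $m>1$. By (8), this cube contributes at most
$$Cn^{-1}(N\rho)^{-m}\rho^{-2d}\Omega(s,s_i)\Omega(s_i,t)$$
to $|T(s,t)|$. Lemma 9 with $\sigma=F_n$ gives $\eta_n\le C(N\rho)^{-m}$. Now apply Proposition 1. □

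**Proof of Proposition 6.** We may take $m\le1$. Suppose $|h|\le bH$, where $0\le H\le1$ and $\int H\,dF\le C\rho^d$. Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
$$\rho^{-d}\Big|\int h\,d\mu\Big|\le Cb\Big(\sqrt{\frac y{n\rho^d}}+\frac y{n\rho^d}\Big). \tag{11}$$

(a) Cover $\mathcal D$ by at most $(2/\rho)^d$ cubes of side $\rho$ contained in $\mathcal D$. For two of them, $u+\rho\mathcal D$ and $u'+\rho\mathcal D$, and for $z=(z',z'')\in\mathcal D^2$, set
$$h_z(v)=\frac{\rho^{2d}G(u+\rho z',v)G(u'+\rho z'',v)}{\Omega(u,u')},\qquad
H(v)=\frac{\Omega(u,v)\Omega(v,u')}{\Omega(u,u')}.$$
The triangle inequality gives $H\le1$, and Lemma 9 gives $\int H\,dF\le C\rho^d$. By EC($C^m$),
$$|h_z|\le CH,\qquad |h_z-h_{\tilde z}|\le C|z-\tilde z|^mH.$$

Let $z_l$ be $z$ rounded down to the grid of mesh $2^{-l}$. Then $h_z=h_{z_0}+\sum_{l\ge1}(h_{z_l}-h_{z_{l-1}})$ uniformly. As $z$ varies, at most $C4^{dl}$ functions occur at level $l$, each bounded by $C2^{-lm}H$. Apply (11) to each with $y=C'(\ell+l)$. For large $C'$, the failure probabilities, summed over levels and pairs of cubes, total at most $e^{-x}/2$. Outside this event, summation over $l$ gives
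$$\eta_n\le C\sqrt{\ell/(n\rho^d)}.$$
Applying (11) to the indicators of the cells gives $M_n\le C$, outside another event of probability at most $e^{-x}/2$. Proposition 1 completes the proof of (a).

(b) Take $\mathcal N=\lfloor\rho^{-1/2}\rfloor^d$ disjoint open cubes $B_j\subseteq\mathcal D$ of side $\sqrt\rho$, with centers $t_j$. Put
$$h_j=\rho^{2d}G(t_j,\cdot)^2,\qquad U_j=\sum_{i=1}^nh_j(s_i)\mathbb 1_{B_j}(s_i).$$
By Hölder continuity, $h_j\ge c$ within distance $c\rho$ of $t_j$. Also $h_j\le C\Omega(t_j,\cdot)^2$. The summands of $U_j$ are thus bounded, with second moment of order $\rho^d$ and mean $O(\rho^d)$. So $v_j^2=\operatorname{Var}U_j\asymp n\rho^d$.

We use Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1). It states that a sum of independent centered variables bounded by $b$, with total variance $v^2$, exceeds $yv$ with probability at least $e^{-y^2}$, provided that $y$ is large enough and $yb/v$ is small enough. With $y^2=\frac12\log\mathcal N$, we eventually have
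$$\Pr(U_j-\mathbb EU_j>yv_j)\ge\mathcal N^{-1/2}\quad\text{for all }j.$$

Each location contributes to $(U_j)_j$ a nonnegative vector with at most one nonzero entry. Such a vector is negatively associated: increasing functions of disjoint sets of coordinates, normalized to vanish at zero, are nonnegative and have product zero. Negative association is preserved under independent sums, and it implies $\Pr(U_j\le a_j\text{ for all }j)\le\prod_j\Pr(U_j\le a_j)$ (Joag-Dev and Proschan, 1983). Hence some $j$ has $U_j-\mathbb EU_j>yv_j$, with probability at least $1-(1-\mathcal N^{-1/2})^{\mathcal N}\to1$.

Outside $B_j$ we have $h_j\le C\rho^{p/2}\Omega(t_j,\cdot)$. By (11) and a union bound,
$$\rho^dT(t_j,t_j)=-\frac{U_j-\mathbb EU_j}{n\rho^d}+o_P\Big(\sqrt{\frac{\log(1/\rho)}{n\rho^d}}\Big)$$
uniformly in $j$. This gives the required lower bound for $\eta_n$. By the proof of (a), $M_n\le C$ and $C_0M_n\eta_n<1$ with probability tending to one. Proposition 1 transfers the bound to $\|w-G\|_\rho$. □

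For Proposition 7 we construct two covariances whose difference the design cannot detect. Fix an integer $q$ with $2q-d>m+1$, and let $\lambda=\rho^{2q}$. By Lemma 4, the equivalent kernel $G_0$ of (6) satisfies EC($C^{m+1}$) with $\alpha>0$.

Call $\psi\ge0$ *admissible* if $\|\psi(u+\rho\,\cdot)\|_{C^m}\le c_0$ for every cube $u+\rho\mathcal D\subseteq\mathcal D$. Put
$$b=\sqrt{1+\psi},\qquad k_\psi(s,t)=b(s)b(t)k_0(s,t),$$
and write $\mathcal E(\psi)$ for the value of $\mathcal E$ under $k_\psi$.

**Lemma 11.** *If $c_0=c_0(d,m,q)$ is small enough, then $(k_\psi,\lambda)$ satisfies EC($C^m$) for all admissible $\psi$, with constants depending only on $d,m,q$. If $\psi$ and $\psi+\varphi$ are admissible, and $\varphi\ge0$ vanishes at all design points, then*
$$\max\{\mathcal E(\psi),\mathcal E(\psi+\varphi)\}\ge c\int\varphi.$$

**Proof.** Multiplication by $b$ is an isometry from the Hilbert space of $k_0$ onto that of $k_\psi$. Under $k_\psi$ we therefore have
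$$G(s,t)=b(s)b(t)\Gamma_\psi(s,t),\qquad w(s,t)=b(s)b(t)W_\psi(s,t),$$
where $\Gamma_\psi$ and $W_\psi$ are the kernels defined by (1) for $k_0$ and the measures $(1+\psi)dF$ and $(1+\psi)dF_n$. As in (2),
$$\Gamma_\psi(s,t)-\Gamma_{\psi'}(s,t)=\int\Gamma_\psi(s,u)\,(\psi'-\psi)(u)\,\Gamma_{\psi'}(u,t)\,du. \tag{12}$$

Apply (12) to the pair $(0,\psi)$. Lemma 9 gives $\|\Gamma_\psi-G_0\|_\rho\le Cc_0\|\Gamma_\psi\|_\rho$. These norms are finite, so for small $c_0$,
$$\|\Gamma_\psi-G_0\|_\rho\le Cc_0. \tag{13}$$
In the same identity, the variable $s$ appears under the integral only in $G_0(s,u)$. Taking $C^{m+1}$ norms under the integral and using Lemma 9 shows that $\Gamma_\psi$ satisfies EC($C^{m+1}$). The rescaled $C^m$ norms of $b$ are bounded, so $G$ satisfies EC($C^m$).

Next, $\int G_0(s,u)\,ds=(1+\rho^{2q})^{-1}\ge1/2$. For a fixed large $R$, the region $r(s,u)>R$ contributes at most $1/4$ to this integral in absolute value. The Cauchy–Schwarz inequality on the remaining region gives $\int G_0(s,u)^2ds\ge c\rho^{-d}$. By (13), after decreasing $c_0$,
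$$\int\Gamma_\psi(s,u)\Gamma_{\psi+\varphi}(s,u)\,ds\ge c\rho^{-d}\quad\text{for all }u.$$
Put $\psi'=\psi+\varphi$ and $t=s$ in (12), and integrate over $s$. This shows that, at some point $s$,
$$\rho^d\{\Gamma_\psi(s,s)-\Gamma_{\psi+\varphi}(s,s)\}\ge c\int\varphi.$$
But $W_\psi=W_{\psi+\varphi}$, because $\varphi$ vanishes on the design. The triangle inequality and $b\ge1$ finish the proof. □

**Proof of Proposition 7.** We use the bump functions from Bakhvalov's (1959) lower bound for quadrature. Divide $\mathcal D$ into $N^d$ equal cubes, and suppose that at least half of them have no design point in their interior. Let $\varphi_N$ be the sum of rescaled copies of a fixed smooth nonnegative bump of height one, one supported inside each such cube. Then $\varphi_N$ vanishes on the design, $\int\varphi_N\ge c$, and $\|\partial^a\varphi_N\|_\infty\le C_aN^{|a|}$.

If $N\rho\ge1$, then $\varphi=c(N\rho)^{-m}\varphi_N$ is admissible for small $c$. By Lemma 11, one of $k_0$ and $k_\varphi$ has
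$$\mathcal E\ge c(N\rho)^{-m}. \tag{14}$$

(a) Let $N$ be the least even integer with $N^d\ge2/(\delta\rho^d)$. The checkerboard density $1+\prod_i(-1)^{\lfloor Nx_i\rfloor}$ vanishes on half of the cubes. Its distribution function differs from $F$ by
$$\prod_i\int_0^{x_i}(-1)^{\lfloor Nv\rfloor}dv\in[0,N^{-d}].$$
By the Glivenko–Cantelli theorem, a sufficiently large sample from this density has $D_n\le\delta\rho^d$. Since $1\le N\rho\le C\delta^{-1/d}$, (14) applies and proves (a).

(b) Use (14) with $N=\lceil(2n)^{1/d}\rceil$.

(c) Take $m=2$ and $q=2d$, and write $\mathcal E_n$ to show the sample size. A nonnegative $\psi$ with $\|\psi\|_{C^2}\le c_0$ is admissible for every $\rho$.

For fixed $n$, $\mathcal E_n(\psi)$ is continuous in $\psi$ in the supremum norm. Indeed, a uniform change of size $\zeta$ in $\psi$ multiplies the squared norms defining $\Gamma_\psi$ and $W_\psi$ by factors in $[1-\zeta,1+\zeta]$, and the diagonal of a reproducing kernel equals $\sup_hh(s)^2/\|h\|^2$.

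Start from $\psi_0=0$. At step $i\ge1$, choose a sample size $n_i$ larger than the previous ones and put
$$N_i=\lceil(2n_i)^{1/d}\rceil,\qquad \varphi^{(i)}=c2^{-i}N_i^{-2}\varphi_{N_i},$$
where the bumps avoid the design of size $n_i$. For small $c$ we have $\|\varphi^{(i)}\|_{C^2}\le2^{-i}c_0$. By Lemma 11, some $\psi_i\in\{\psi_{i-1},\psi_{i-1}+\varphi^{(i)}\}$ satisfies
$$\mathcal E_{n_i}(\psi_i)\ge c2^{-i}n_i^{-2/d}\ge2n_i^{-2/d}/\log n_i,$$
provided that $n_i$ is large enough. Choose $\zeta_i>0$ so that adding a nonnegative function bounded by $\zeta_i$ to $\psi_i$ preserves half of this lower bound. At every later step $j$, also take $n_j$ so large that $\|\varphi^{(j)}\|_\infty\le2^{-j}\min_{i<j}\zeta_i$.

The functions $\psi_i$ and their first two derivatives converge uniformly. The limit $\psi$ is twice continuously differentiable and admissible for every $\rho$. It satisfies $\mathcal E_{n_i}(\psi)\ge n_i^{-2/d}/\log n_i$ for all $i$. By Lemma 11 and its proof, the equivalent kernel of $k_\psi$ is twice continuously differentiable in $s$ and satisfies EC($C^2$) with a fixed positive exponential rate. Writing that rate as $\alpha+\varepsilon$ gives EEC1. □

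**Proof of Proposition 8.** Take $\lambda=\rho$ and
$$P(\xi)=(\rho^2+|\xi|^2)(1+|\xi|^2)^d,\qquad k(s,t)=\lambda\sum_j\frac{e_j(s)e_j(t)}{P(\pi\rho j)}.$$
The equivalent kernel has coefficients $1/(1+P(\pi\rho j))$. The polynomial case of the proof of Lemma 4 applies with $q=d+1$, and gives EC($C^2$) with $\alpha>0$.

Take the grid of Proposition 5 with $N$ even and $N\rho\ge1$. Keep only the points whose first coordinate is below $1/2$. Then $M_n\le1+2^{d+1}$.

Since $\|h\|_w^2\ge\lambda\langle h,h\rangle$,
$$w(s,s)\le\frac{k(s,s)}\lambda\le\frac{2^d}{\rho^2}\sum_j\frac1{(1+\pi^2|j|^2)(1+\pi^2\rho^2|j|^2)^d}.$$
Splitting the sum at $|j|=1/\rho$ bounds it by $C\rho^{2-d}$ for $d\ge3$, and by $C\log(2/\rho)$ for $d=2$. This proves (a).

Fix a smooth function $h$ with $\int h^2=1$, supported in the interior of the empty half of $\mathcal D$. Its cosine coefficients $h_j$ decay faster than any power, so
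$$\|h\|_w^2=\sum_jP(\pi\rho j)h_j^2\le\rho^2\sum_j(1+\pi^2|j|^2)^{d+1}h_j^2\le C\rho^2.$$
If (5) holds, then $\sup_s\int|w(s,t)|\,dt\le C\Lambda^{d+1}$, because $\eta_n\le C$. By Schur's test, this bounds the norm of the integral operator with kernel $w$ on $L^2(\mathcal D)$. That norm is the squared norm of the embedding of $(\mathcal C,\|\cdot\|_w)$ in $L^2(\mathcal D)$. Therefore
$$1=\int h^2\le C\Lambda^{d+1}\|h\|_w^2\le C\Lambda^{d+1}\rho^2,$$
which proves (b). □

## References

Adams, R.A., Fournier, J.J.F., 2003. Sobolev Spaces, second ed. Academic Press.

Aistleitner, C., Dick, J., 2015. Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. Acta Arith. 167, 143–171.

Anselone, P.M., 1971. Collectively Compact Operator Approximation Theory and Applications to Integral Equations. Prentice-Hall.

Bakhvalov, N.S., 1959. On the approximate calculation of multiple integrals (in Russian). Vestnik Moskov. Univ. 4, 3–18.

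Brakhage, H., 1960. Über die numerische Behandlung von Integralgleichungen nach der Quadraturformelmethode. Numer. Math. 2, 183–196.

Cox, D.D., 1983. Asymptotics for M-type smoothing splines. Ann. Statist. 11, 530–551.

Cycon, H.L., Froese, R.G., Kirsch, W., Simon, B., 1987. Schrödinger Operators. Springer.

Demko, S., Moss, W.F., Smith, P.W., 1984. Decay rates for inverses of band matrices. Math. Comp. 43, 491–499.

Eggermont, P.P.B., LaRiccia, V.N., 2006. Equivalent kernels for smoothing splines. J. Integral Equations Appl. 18, 197–225.

Fischer, S., Steinwart, I., 2020. Sobolev norm learning rates for regularized least-squares algorithms. J. Mach. Learn. Res. 21 (205), 1–38.

Furrer, E.M., Nychka, D.W., 2007. A framework to understand the asymptotic properties of kriging and splines. J. Korean Stat. Soc. 36, 57–76.

Halton, J.H., 1960. On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals. Numer. Math. 2, 84–90.

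Hou, Y., Li, Y., 2026. Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065.

Jaffard, S., 1990. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. Ann. Inst. H. Poincaré Anal. Non Linéaire 7, 461–476.

Joag-Dev, K., Proschan, F., 1983. Negative association of random variables with applications. Ann. Statist. 11, 286–295.

Kleiber, W., Nychka, D.W., 2015. Equivalent kriging. Spat. Stat. 12, 31–49.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lindgren, F., Rue, H., Lindström, J., 2011. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. J. R. Stat. Soc. Ser. B 73, 423–498.

Mermin, N.D., Wagner, H., 1966. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. Phys. Rev. Lett. 17, 1133–1136.

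Nychka, D., 1995. Splines as local smoothers. Ann. Statist. 23, 1175–1197.

Peng, J., 2026. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

Proinov, P.D., 1988. Discrepancy and integration of continuous functions. J. Approx. Theory 52, 121–131.

Silverman, B.W., 1984. Spline smoothing: the equivalent variable kernel method. Ann. Statist. 12, 898–916.

Stein, E.M., 1970. Singular Integrals and Differentiability Properties of Functions. Princeton University Press.

Yang, Y., Bhattacharya, A., Pati, D., 2017. Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
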